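# THE EXACT LIMIT OF GRADIENT DESCENT FOR GAUSSIAN DEEP LINEAR NETWORKS WITH DEPTH PROPORTIONAL TO WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) on a deep linear network with Gaussian initialization follows GD on the underlying convex problem when the width $n$ is much larger than the depth $N$. We determine what replaces this picture when $N/n\to\tau\in(0,\infty)$. We assume equal hidden widths, fixed input and output dimensions, and the standard learning rate of order $1/N$. For every $C^1$ loss and any fixed number of steps, the predictor and the tangent kernel converge in law to those of GD on an explicit random model, built from a Brownian motion on infinite triangular matrices. For smooth strongly convex losses, the approximation is uniform in time on the event that the limit converges to a stable minimizer. For one input and one output we prove two further results. First, the limiting kernel is random and, with positive probability, moves during training. Second, for smooth strongly convex losses and small learning rates, GD converges linearly with high probability, at a depth-independent rate, whenever $N/n$ is bounded by any constant. Global convergence for large $\tau$ in higher dimensions remains open.

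## 1 INTRODUCTION

The convergence theory of deep linear networks with Gaussian initialization has a boundary at width proportional to depth. Du & Hu (2019) proved linear convergence when $n/N$ exceeds a large problem-dependent quantity. Hu et al. (2020) proved that training can take exponentially long when $n=O(N^{1-\gamma})$ with $\gamma>0$, following the width-one analysis of Shamir (2019). Our starting point is Anonymous (n.d.), which shows that for large $n/N$ the whole trajectory of the network is close to that of GD on the convex problem. It also shows that Gaussian and orthogonal initializations behave alike in that regime.

Much is known at the boundary $N\asymp n$ about objects other than the training trajectory. There are limit theorems for the singular values of the initial product (Liu et al., 2023; Ahn, 2023), for the initial feature covariance (Li et al., 2022), and for Bayesian inference (Hanin & Zlokapa, 2023; Bassetti et al., 2024). Hanin & Nica (2020) estimated moments of the tangent kernel of a ReLU network and of its first update, and concluded that features can be learned in this regime. Roberts et al. (2022) treat training perturbatively in $N/n$.

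Limits of the training dynamics have been obtained at fixed depth (Chizat et al., 2024; Bordelon & Pehlevan, 2025) and for residual networks with scaled branches (Chaintron et al., 2026; Zhang & Hayou, 2026). In those settings the fluctuations of individual layers do not accumulate. When $N\asymp n$ they do, and the kernel neither concentrates nor stays constant. We know of no earlier limit theorem for the GD trajectory in this regime.

This paper proves one (Theorem 3.1). The limit is GD on a random continuous-depth model whose only architectural parameter is $\tau=\lim N/n$. It reduces to convex GD at $\tau=0$. On the event that the limit converges stably, the approximation holds for all time and identifies the local rate of convergence (Theorem 3.2).

For one input and one output we analyze every $\tau>0$. The limit is not convex GD, and its kernel is not constant (Theorem 3.3). Nevertheless, for smooth strongly convex losses and small learning rates, GD converges with high probability at a depth-independent rate (Theorem 3.4). In this scalar setting, a large ratio $n/N$ is needed to track convex GD, but any fixed positive ratio is enough to train.

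## 2 PRELIMINARIES

### 2.1 Problem setup

Fix an input dimension $r$, an output dimension $p$, and a $C^1$ loss $L:\mathbb R^{p\times r}\to\mathbb R$. The network has $N\ge2$ layers $W_j\in\mathbb R^{n_j\times n_{j-1}}$, where $n_0=r$, $n_N=p$ and $n_1=\dots=n_{N-1}=n\ge r$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and let $a_N=(n_1\cdots n_N)^{-1/2}$.

All initial entries are independent standard Gaussians. For a fixed $\eta_*>0$, GD is

$$W_j(t+1)=W_j(t)-\frac{p\,\eta_*}{N}\,\nabla_{W_j}L\big(a_NW_{N:1}(t)\big). \tag{1}$$

This is the scaling used by Du & Hu (2019) and Anonymous (n.d.). The predictor is $F^{\rm net}=a_NW_{N:1}$. The tangent kernel is the operator on $\mathbb R^{p\times r}$ given by

$$P^{\rm net}[A]=\frac{p\,a_N^2}{N}\sum_{j=1}^N W_{N:j+1}W_{N:j+1}^T\,A\,W_{j-1:1}^TW_{j-1:1}.$$

When $L$ is strongly convex, $W_*$ denotes its minimizer and $\mathcal E_{DLN}(t)=L(F^{\rm net}(t))-L(W_*)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. We identify $\mathbb R^k$ with the first $k$ coordinates of $\ell^2$.

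### 2.2 A continuous-depth model

Let $\mathcal H=L^2([0,1];\ell^2)\oplus\mathbb R^p$. An element $h$ consists of a feature vector $h(s)$ at each depth $s$ and an output $\pi h\in\mathbb R^p$. Let $\mathcal H_u$ be the subspace on which $h(s)=0$ for $s<u$. For a linear map $x:\mathbb R^r\to\mathcal H$, write $x_s:\mathbb R^r\to\ell^2$ for its value at depth $s$.

**Definition 2.1.** A *datum* is a pair $\omega=(K,z)$. Here $z:\mathbb R^r\to\mathcal H$ is linear, and $(K_u)_{u\in[0,1]}$ is a measurable family of positive semidefinite operators on $\mathcal H$, with $K_u$ having range in $\mathcal H_u$. We require

$$|\omega|:=\operatorname*{ess\,sup}_u\operatorname{tr}K_u+\|z\|_F^2<\infty .$$

The distance between two data is $\int_0^1\|K_u-K'_u\|_F\,du+\|z-z'\|_F$. The set $\mathcal D_M=\{|\omega|\le M\}$ is closed in the corresponding separable Banach space, because the trace is lower semicontinuous on positive operators.

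The parameter of the model is a family $\Delta=(\Delta_u)$ of operators $\ell^2\to\mathcal H$, with Hilbert norm $\|\Delta\|^2=\int_0^1\|\Delta_u\|_F^2\,du$. Define

$$Y_u=K_u^{1/2}\Delta_u,\qquad Yh=\int_0^1Y_u\,h(u)\,du,\qquad \Phi(\Delta)=\pi(I-Y)^{-1}z .$$

**Lemma 2.1.** *If each $Y_u$ has range in $\mathcal H_u$, then $I-Y$ is invertible, and $\|(I-Y)^{-1}\|$ is bounded in terms of $\|Y\|_F$. For $\omega\in\mathcal D_M$, the map $\Phi$ is smooth. On $\|\Delta\|\le\rho$, it and its first two derivatives are bounded by $C(M,\rho)\|z\|_F$.*

GD on the model is

$$\Delta(0)=0,\qquad \Delta(t+1)=\Delta(t)-\eta_*\nabla(L\circ\Phi)(\Delta(t)). \tag{2}$$

Its predictor is $F=\Phi(\Delta)$ and its kernel is $P=D\Phi\,D\Phi^*$. Define the forward and backward passes by $x=(I-Y)^{-1}z$ and $y=(I-Y^*)^{-1}\pi^*$. Differentiating the resolvent gives $(D\Phi^*[A])_u=K_u^{1/2}yAx_u^*$. Hence

$$Y_u(t+1)=Y_u(t)-\eta_*K_u\,y\,\nabla L(F)\,x_u^*,\qquad P[A]=\int_0^1y^*K_uy\;A\;x_u^*x_u\,du. \tag{3}$$

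**Example 2.1.** Let $K_u=\pi^*\pi$ and let $z_s=\iota$, the inclusion of $\mathbb R^r$ in $\ell^2$. Then $Y$ has range in $\mathbb R^p$, so $x_s=\iota$, $\Phi$ is affine and $P=I$. Thus (2) is ordinary GD, $F(t+1)=F(t)-\eta_*\nabla L(F(t))$.

### 2.3 The limiting initialization

Let $B_s$ be an infinite upper triangular matrix of independent Brownian motions, with variance $s$ above the diagonal and $s/2$ on it. Let $D=\operatorname{diag}\big((2\nu-1)/4\big)_{\nu\ge1}$. For $\tau>0$, solve the Itô equation

$$dU_s=\big(\sqrt\tau\,dB_s-\tau D\,ds\big)U_s,\qquad U_0=I. \tag{4}$$

Each upper left corner of $U_s$ solves a closed linear equation and is triangular with positive diagonal. Let $\Xi$ be an independent $p\times\infty$ matrix of independent $\mathcal N(0,1/p)$ entries. Define

$$c_\nu(u)=\Big(s\mapsto\mathbf 1_{s>u}\,U_sU_u^{-1}e_\nu,\ \ \Xi\,U_1U_u^{-1}e_\nu\Big)\in\mathcal H_u .$$

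This vector involves only the $\nu\times\nu$ corner of $U$.

**Lemma 2.2.** *The limit*

$$K_u=\lim_{k\to\infty}\frac pk\sum_{\nu=1}^kc_\nu(u)\,c_\nu(u)^* \tag{5}$$

*exists in the norm $\mathbb E\int_0^1\|\cdot\|_F\,du$, with error at most $Cp(1+\tau^{-1/2})k^{-1/3}$ for an absolute constant $C$. Together with $z=[c_1(0),\dots,c_r(0)]$, it almost surely defines a datum $\omega_\tau$.*

Let $\omega_0$ be the datum of Example 2.1 with $\pi z=\Xi\iota$. We write $F^\tau(t)$ and $P^\tau(t)$ for the predictor and kernel of (2) with datum $\omega_\tau$.

## 3 MAIN THEOREMS

### 3.1 Results on trajectories

**Theorem 3.1.** *Let $L$ be $C^1$ and $\eta_*>0$. Consider a sequence of networks with $N/n\to\tau\in[0,\infty]$.*

1. *If $\tau<\infty$, the trajectories can be realized on one probability space so that, for every $t$,*
$$\big(F^{\rm net}(t),P^{\rm net}(t)\big)\to\big(F^\tau(t),P^\tau(t)\big)\quad\text{in probability.}$$
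2. *If $\tau=\infty$, then $F^{\rm net}(t)\to0$ in probability for every $t$.*

**Remark 1.** The main case is $0<\tau<\infty$. It needs neither convexity nor a small learning rate. The case $\tau=0$ is the convex behavior found by Anonymous (n.d.).

Now suppose that $L$ is $C^2$ and strongly convex. Put $H=\nabla^2L(W_*)$ and

$$q(P)=\|I-\eta_*H^{1/2}PH^{1/2}\|.$$

Call a datum *convergent* if $\Delta(t)$ converges, $F(t)\to W_*$, and $q(P(\infty))<1$. Let $\mathcal C_\tau$ be the event that $\omega_\tau$ is convergent.

**Theorem 3.2.** *Let $L$ be $C^2$ and strongly convex, and let $N/n\to\tau<\infty$. In the coupling of Theorem 3.1,*

$$\mathbf 1_{\mathcal C_\tau}\sup_{t\ge0}\Big(\|F^{\rm net}(t)-F^\tau(t)\|_F+\|P^{\rm net}(t)-P^\tau(t)\|\Big)\to0\quad\text{in probability.}$$

*On $\mathcal C_\tau$, outside an event of vanishing probability, $P^{\rm net}(\infty)$ exists and*

$$\limsup_{t\to\infty}\mathcal E_{DLN}(t)^{1/t}\le q(P^{\rm net}(\infty))^2<1 .$$

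*If $\nabla L$ is $\beta$-Lipschitz and $\eta_*<2/\beta$, then $\mathbb P(\mathcal C_\tau)\to1$ as $\tau\to0$.*

Thus, on $\mathcal C_\tau$, the random number $q(P^\tau(\infty))$ replaces the convex contraction factor $q(I)$.

### 3.2 One input and one output

Let $r=p=1$, so that $F$ and $P=\|\nabla\Phi\|^2$ are scalars. Put $\dot P=\langle\nabla P,\nabla\Phi\rangle$, evaluated at $\Delta=0$. Then

$$P(1)=P(0)-\eta_*L'(F(0))\,\dot P+O(\eta_*^2). \tag{6}$$

**Theorem 3.3.** *Let $r=p=1$ and $0<\tau<\infty$, and put $\psi=\int_0^1\!\int_0^1(1-e^{-3\tau|s-u|})\,ds\,du$. Then*

$$\mathbb E\,P^\tau(0)=1,\qquad \mathbb E\,P^\tau(0)^2=e^{2\tau}\Big(1-\frac{2\psi}3\Big)>1,\qquad \mathbb E\big[F^\tau(0)\dot P^\tau\big]=\frac{2\psi}3e^{2\tau}>0 .$$

*If $L$ is strongly convex and $\eta_*$ is small enough, then each of the events $P^\tau(1)\ne P^\tau(0)$ and $F^\tau(1)\ne F^\tau(0)-\eta_*L'(F^\tau(0))$ has positive probability.*

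**Remark 2.** Orthogonally initialized networks still follow convex GD when $N\asymp n\to\infty$ (Anonymous, n.d., Theorem 3.2). The two initializations therefore have different limits in this regime.

**Theorem 3.4.** *Let $r=p=1$, and let $L$ be $\alpha$-strongly convex with $\beta$-Lipschitz derivative. For every $\tau<\infty$ and $\delta\in(0,1)$ there are $\eta_0,c>0$, depending only on $\tau,\delta,\alpha,\beta,|W_*|$, with the following property. If $n\ge3$, $N\le\tau n$ and $\eta_*\le\eta_0$, then with probability at least $1-\delta$,*

$$\mathcal E_{DLN}(t)\le(1-c\eta_*)^t\,\mathcal E_{DLN}(0),\qquad t=0,1,2,\dots$$

**Remark 3.** By Theorem 3.1(2), no such statement holds when $N/n\to\infty$ and $W_*\ne0$. Our constants deteriorate very quickly with $\tau$. We have not proved the analogue of Theorem 3.4 for $rp>1$.

## 4 INSIGHTS FOR THEOREM 3.1

**Why does a continuous-depth model appear?** Every finite network already is one. Put $T_j=W_j(0)/\sqrt{n_j}$ and $I_j=((j-1)/N,j/N]$. For $0\le i\le N$, let $R_i:\mathbb R^{n_i}\to\mathcal H$ record the response of the initial network to a signal inserted after layer $i$:

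$$(R_iw)(s)=\mathbf 1_{j>i}\,T_{j-1:i+1}w\quad(s\in I_j),\qquad \pi R_iw=T_{N:i+1}w .$$

Define

$$z=R_0,\qquad K_u=\frac p{n_i}R_iR_i^*\quad(u\in I_i). \tag{7}$$

**Lemma 4.1.** *For any initial weights, GD (1) has the same predictor and kernel as GD (2) with the datum $\omega$ in (7). Moreover, for arbitrary weights, $a_NW_{N:1}=\pi(I-Y)^{-1}z$, where $Y$ is linear in the displacement of the weights and*

$$\|Y\|_F^2\le|\omega|\,\frac Np\sum_j\|W_j-W_j(0)\|_F^2. \tag{8}$$

**Why do finitely many coordinates determine a wide network?** Orthogonal changes of basis in the hidden layers commute with GD and preserve $F^{\rm net}$, $P^{\rm net}$ and $|\omega|$. We choose these bases by successive QR factorizations, as in the study of Lyapunov exponents (Newman, 1986).

Let $V_j=W_j(0)/\sqrt{n_j}$ and $Q_0=I$. For $j<N$, write $V_jQ_{j-1}=Q_jT_j$, with $Q_j$ orthogonal and $T_j$ upper triangular with positive diagonal. Put $T_N=V_NQ_{N-1}$. By the Bartlett decomposition (Muirhead, 1982), all entries of $T_1,\dots,T_N$ are independent, and for $j<N$,

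$$\sqrt n\,(T_j)_{\nu\nu}\sim\chi_{n-\nu+1},\qquad \sqrt n\,(T_j)_{\mu\nu}\sim\mathcal N(0,1)\quad(\mu<\nu). \tag{9}$$

The entries of $T_N$ are $\mathcal N(0,1/p)$. Let $\omega^{\rm net}$ be the datum (7) built from these $T_j$.

Two effects now combine. A signal in the coordinates beyond $l$ decays within about $n/l$ layers, so only the first few rows of each product matter. These rows are spread evenly over the remaining columns, so a sample of the columns estimates their inner products. The second step is a random sketch in the sense of Halko et al. (2011). Let $\Pi_k$ project onto the first $k$ coordinates.

**Lemma 4.2.** *There is an absolute constant $C$ such that, for $1\le i<N$ and $2\le k\le n$,*

$$\mathbb E\Big\|\frac1nR_iR_i^*-\frac1kR_i\Pi_kR_i^*\Big\|_F\le C\big(1+\sqrt{n/N}\big)k^{-1/3}.$$

By triangularity, $R_i\Pi_k$ depends only on the $k\times k$ corners and on $k$ columns of $T_N$. Limits for a fixed number of coordinates appear in Bassetti et al. (2024) and, for Gram matrices, in Li et al. (2022). Lemma 4.2 shows that such corners also determine training.

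**Why does convergence of the data suffice?** GD depends continuously on its datum.

**Lemma 4.3.** *Let $\omega_m\to\omega$ within $\mathcal D_M$.*

1. *For every $t$, the iterates $\Delta_m(t),F_m(t),P_m(t)$ converge to $\Delta(t),F(t),P(t)$.*
2. *Suppose that $L$ is $C^2$ and strongly convex and that $\omega$ is convergent. Then $\omega_m$ is convergent for large $m$, and $F_m,P_m$ converge uniformly in $t$. Every convergent datum satisfies $\limsup_t\|F(t)-W_*\|_F^{1/t}\le q(P(\infty))$.*

**Why does scalar training not stall?** The kernel can move by an amount comparable to its initial value, so a perturbation bound does not keep it positive. We use instead that the predictor is a harmonic function of the weights. Its gradient flow preserves volume and changes the Gaussian density by an explicit factor. This limits the probability of reaching the rare weights at which the kernel is small. The change of variables is the finite-dimensional form of the quasi-invariance formula of Cruzeiro (1983).

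## 5 OVERVIEW OF THE PROOFS OF MAIN THEOREMS AND LEMMAS

Appendix A proves the deterministic Lemmas 2.1, 4.1 and 4.3. Appendix B bounds $|\omega^{\rm net}|$ uniformly in width and depth, proves Lemma 4.2, and deduces that $\omega^{\rm net}$ converges in law to $\omega_\tau$. That argument also proves Lemma 2.2. Appendix C combines these results to prove Theorems 3.1 and 3.2. Appendix D proves Theorem 3.3 by Gaussian integration by parts, and Theorem 3.4 by the change of variables just described.

## REFERENCES

A. Ahn. Extremal singular values of random matrix products and Brownian motion on GL(N,C). *Probability Theory and Related Fields*, 2023.

Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript under double-blind review, n.d.

F. Bassetti, L. Ladelli, and P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv preprint, 2024.

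P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

B. Bordelon and C. Pehlevan. Deep linear network training dynamics from random initialization: Data, width, depth, and hyperparameter transfer. In *ICML*, 2025.

L.-P. Chaintron, L. Chizat, and J. Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Communications on Pure and Applied Mathematics*, 2024.

A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *Journal of Functional Analysis*, 1983.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. In *ICML*, 2019.

S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

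N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. In *ICLR*, 2020.

B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 2023.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. In *ICLR*, 2020.

M. Li, M. Nica, and D. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. In *NeurIPS*, 2022.

D.-Z. Liu, D. Wang, and Y. Wang. Lyapunov exponent, universality and phase transition for products of random matrices. *Communications in Mathematical Physics*, 2023.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

C. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 1986.

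D. Roberts, S. Yaida, and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

R. Zhang and S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.

## A PROOFS OF BASIC PROPERTIES OF THE MODEL

*Proof of Lemma 2.1.* We have $\|Y\|_F^2=\int\|Y_u\|_F^2\,du$. Divide $[0,1]$ into $m\le4\|Y\|_F^2+1$ intervals, each carrying at most $1/4$ of this integral. Decompose $\mathcal H$ along these intervals, with $\mathbb R^p$ as the last block.

Then $Y=Y'+Y''$, where $Y'$ is block diagonal with $\|Y'\|\le1/2$, and $Y''$ is strictly block lower triangular with $\|Y''\|\le\|Y\|_F$. With $S=(I-Y')^{-1}$,

$$(I-Y)^{-1}=\sum_{i=0}^m(SY'')^iS .$$

This proves the first claim. Derivatives of the resolvent are sums of products of resolvents and increments of $Y$. The linear map $\Delta\mapsto Y$ has norm at most $\sqrt M$. The claims about $\Phi$ follow. □

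*Proof of Lemma 4.1.* Write the current normalized weights as $W_j/\sqrt{n_j}=\tilde T_j=T_j+\delta_j$. Let $\tilde R_i$ be defined like $R_i$, with $\tilde T$ in place of $T$. Put $Y_u=NR_i\delta_i$ for $u\in I_i$, extending $\delta_i$ by zero to $\ell^2$. The telescoping identity

$$\tilde T_{j:i+1}=T_{j:i+1}+\sum_{i<m\le j}T_{j:m+1}\,\delta_m\,\tilde T_{m-1:i+1}$$

says exactly that $\tilde R_i=R_i+Y\tilde R_i$. Hence $\tilde R_i=(I-Y)^{-1}R_i$.

Taking $i=0$ gives $\pi x=\tilde T_{N:1}=a_NW_{N:1}$ and $x_u=\tilde T_{j-1:1}$ for $u\in I_j$. Applying $\pi$ for general $i$ gives $y^*R_i=\tilde T_{N:i+1}$. The formula for $P$ in (3) therefore equals $P^{\rm net}$. Step (1) reads

$$\delta_i(t+1)=\delta_i(t)-\frac{p\,\eta_*}{Nn_i}\,R_i^*y\,\nabla L(F)\,x_u^*\qquad(u\in I_i).$$

Multiplying by $NR_i$ gives the recursion in (3), and both recursions start from $Y=0$. Finally, (8) follows from $\|R_i\|^2\le n_i|\omega|/p$. □

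*Proof of Lemma 4.3.* **1.** We have $\|K_{m,u}^{1/2}-K_u^{1/2}\|\le\|K_{m,u}-K_u\|^{1/2}$, which tends to zero in measure and is bounded. By dominated convergence, multiplication by $K_{m,u}^{1/2}$ converges strongly to multiplication by $K_u^{1/2}$ on the parameter space.

Suppose that $\Delta_m\to\Delta$. Then $Y_m\to Y$, so $x_m\to x$ and $y_m\to y$ by Lemma 2.1. Therefore $F_m\to F$ and $D\Phi_m^*[A]\to D\Phi^*[A]$ for every $A$. The claim follows by induction on $t$.

**2.** Put $\rho=\sup_t\|\Delta(t)\|$ and $e(t)=\|H^{1/2}(F(t)-W_*)\|_F$. Consider any datum in $\mathcal D_M$ and any iterate of norm at most $\rho+1$. By Lemma 2.1,

$$F(t+1)-F(t)=-\eta_*P(t)[\nabla L(F(t))]+O(e(t)^2),$$

and $\nabla L(F)=H(F-W_*)+o(e)$. Hence, uniformly over such data and iterates as $e(t)\to0$,

$$\begin{aligned}e(t+1)&\le\big(q(P(t))+o(1)\big)e(t),\\ \|\Delta(t+1)-\Delta(t)\|+\|P(t+1)-P(t)\|&\le Ce(t).\end{aligned}\tag{10}$$

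The first line gives the stated rate.

Fix $q'\in(q(P(\infty)),1)$ and a small $\varepsilon>0$. Choose $t_0$ with $e(t_0)+\|P(t_0)-P(\infty)\|<\varepsilon$. By part 1, for large $m$,

$$e_m(t_0)+\|P_m(t_0)-P(\infty)\|<\varepsilon,\qquad\|\Delta_m(t_0)\|\le\rho+\tfrac12 .$$

Induction with (10) shows that $e_m(t)\le\varepsilon q'^{\,t-t_0}$, and that $\Delta_m$ and $P_m$ move by at most $C\varepsilon/(1-q')$ after time $t_0$. The same bounds hold for $\omega$. Thus $\omega_m$ is convergent, and its predictor and kernel differ from those of $\omega$ by $O(\varepsilon)$ for all $t\ge t_0$. Part 1 handles $t<t_0$, and $\varepsilon$ is arbitrary. □

## B GAUSSIAN INITIALIZATION CONVERGES TO THE LIMITING DATUM

**Lemma B.1.** *For all $n$ and $N$, $\mathbb P(|\omega^{\rm net}|>M)\le2(p+r)/M$. If $N/n$ is bounded, so is every moment of $|\omega^{\rm net}|$.*

*Proof.* The numbers $m_i=\|R_i\|_F^2/n_i$ do not depend on the hidden bases, so we compute them with the Gaussian matrices $V_j$. For a fixed matrix $A$,

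$$\mathbb E\|AV_i\|_F^2/n_{i-1}=\|A\|_F^2/n_i.$$

Therefore $m_N=1$ and $\mathbb E[m_{i-1}\mid V_{i+1},\dots,V_N]=m_i+1/N$. So $m_N,\dots,m_0$ is a nonnegative submartingale with $\mathbb Em_0=2$. Since $|\omega^{\rm net}|\le(p+r)\max_im_i$, Doob's maximal inequality gives the first claim.

For an integer $k\ge2$, Jensen's inequality gives

$$\mathbb E\big(\|V_{j:1}\|_F^2/r\big)^k\le\prod_{i\le j}\mathbb E(\chi^2_{n_i}/n_i)^k\le e^{k^2(1+N/n)}.$$

This bounds $\mathbb Em_0^k$, and Doob's $L^k$ inequality gives the second claim. □

*Proof of Lemma 4.2.* Write $R=R_i$. Since $\mathbb E\,T_j^TT_j=I$ for every $j$, each column satisfies $\mathbb E\|Re_\nu\|^2\le2$. Put $l=\lfloor k^{2/3}\rfloor$, so that $1\le l<k$. Split $R=A+\tilde A$, where $A$ keeps the output and the first $l$ feature coordinates at each depth.

**Step 1: the other rows are small.** Let $T_j'$ be $T_j$ with its first $l$ rows and columns deleted. By triangularity, the values of $\tilde A$ are products of the $T_j'$. By (9), $\mathbb E\,T_j'^TT_j'=(1-l/n)I$. Hence

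$$\mathbb E\|\tilde Ae_\nu\|^2\le\frac1N\sum_{j\ge0}(1-l/n)^j=\frac n{Nl}.$$

For $d\in\{k,n\}$ we have $R\Pi_dR^*-A\Pi_dA^*=\tilde A\Pi_dR^*+A\Pi_d\tilde A^*$. By Cauchy–Schwarz,

$$\frac1d\,\mathbb E\|R\Pi_dR^*-A\Pi_dA^*\|_F\le\frac2d\,\mathbb E\big[\|R\Pi_d\|_F\|\tilde A\Pi_d\|_F\big]\le3\sqrt{\frac n{Nl}}. \tag{11}$$

**Step 2: an invariance.** We claim that $A$ and $A\operatorname{diag}(I_l,O)$ have the same law for every orthogonal $O$.

We may generate $T_{i+1},\dots,T_N$ by running the QR procedure on $V_{i+1},\dots,V_N$, starting from $Q_i=I$. Then $T_{N:i+1}=V_{N:i+1}$, and $\Pi_lT_{j:i+1}=\Pi_lQ_j^TV_{j:i+1}$ for $j<N$. The first $l$ columns of $Q_j$ are the Gram–Schmidt orthonormalization of the first $l$ columns of $V_{j:i+1}$.

Replacing $V_{i+1}$ by $V_{i+1}\operatorname{diag}(I_l,O)$ preserves its law and leaves these columns unchanged. It therefore multiplies $A$ on the right by $\operatorname{diag}(I_l,O)$. This includes the empty product, because $\Pi_l\operatorname{diag}(I_l,O)=\Pi_l$.

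**Step 3: sampling columns.** Write $A=[A_1,A_2]$, where $A_1$ has $l$ columns. Put $m=n-l$ and $h=k-l$. Let $S$ be a uniformly random orthogonal projection of rank $h$ in $\mathbb R^m$, independent of $A$. By Step 2, $\frac1kA\Pi_kA^*-\frac1nAA^*$ has the law of

$$\Big(\frac1k-\frac1n\Big)A_1A_1^*+\Big(\frac h{km}-\frac1n\Big)A_2A_2^*+\frac1kA_2\Big(S-\frac hmI\Big)A_2^* .$$

Each of the first two terms has expected norm at most $2l/k$. For $m>1$, the diagonal and off-diagonal entries of $S$ have variances

$$\frac{2h(m-h)}{m^2(m+2)}\quad\text{and}\quad\frac{h(m-h)}{m(m-1)(m+2)},$$

and both are at most $2h/m^2$. For $m=1$ the third term vanishes. Computing in an eigenbasis of $A_2^*A_2$ gives

$$\mathbb E\Big[\big\|A_2(S-\tfrac hmI)A_2^*\big\|_F^2\ \Big|\ A\Big]\le\frac{2h}{m^2}\|A_2\|_F^4 .$$

Since $\mathbb E\|A_2\|_F^2\le2m$, the third term has expected norm at most $3/\sqrt k$.

Together with (11), the total error is at most $6\sqrt{n/(Nl)}+4l/k+3/\sqrt k$. The choice of $l$ finishes the proof. □

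We also need second moments of Wishart matrices. Let $S=AA^T$ and $S'=AGG^TA^T/n$, where $G$ is a standard Gaussian matrix with $n$ columns. Then $\mathbb ES'=S$, and

$$\mathbb E(\operatorname{tr}S')^2=(\operatorname{tr}S)^2+\tfrac2n\operatorname{tr}S^2,\qquad \mathbb E\operatorname{tr}S'^2=\big(1+\tfrac1n\big)\operatorname{tr}S^2+\tfrac1n(\operatorname{tr}S)^2. \tag{12}$$

In expectation, each step multiplies $(\operatorname{tr}S)^2+2\operatorname{tr}S^2$ by $1+2/n$, and multiplies $(\operatorname{tr}S)^2-\operatorname{tr}S^2$ by $1-1/n$. If $Z$ is a product of $h$ of the square matrices $V_j$ and $S=ZZ^T/n$, it follows that

$$\begin{aligned}\mathbb E(\operatorname{tr}S)^2&=\tfrac13(1+\tfrac2n)^{h+1}+\tfrac23(1-\tfrac1n)^{h+1},\\ \mathbb E\operatorname{tr}S^2&=\tfrac13(1+\tfrac2n)^{h+1}-\tfrac13(1-\tfrac1n)^{h+1}.\end{aligned}\tag{13}$$

**Lemma B.2.** *If $N/n\to\tau<\infty$, then $\omega^{\rm net}\to\omega_\tau$ in law. Moreover, $\mathbb P(|\omega_\tau|>M)\le2(p+r)/M$, and $\omega_\tau\to\omega_0$ in law as $\tau\to0$.*

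*Proof of Lemmas 2.2 and B.2.* **Case 1: $\tau>0$.** Fix $k\ge\max(r,2)$. For $2\le j<N$, let $C_j$ be the $k\times k$ corner of $T_j$, and let $D_k$ be the corner of $D$. These matrices are i.i.d. By (9) and $\mathbb E\chi_m=\sqrt m\,(1-\frac1{4m}+O(m^{-2}))$,

$$\mathbb EC_j=I-D_k/n+O(n^{-2}),\qquad\mathbb E\|C_j-I\|_F^4=O(n^{-2}).$$

The entries of $C_j$ are independent, with variance $1/n$ above the diagonal and $1/(2n)+O(n^{-2})$ on it.

We use the diffusion approximation theorem (Ethier & Kurtz, 1986, Chapter 7, Corollary 4.2). It states that rescaled Markov chains converge in law to a diffusion if their rescaled drifts and covariances converge locally uniformly, their large jumps are negligible, and the limiting martingale problem is well posed. The estimates above verify these conditions for the linear equation (4).

Thus $s\mapsto C_{\min(\lfloor sN\rfloor,N-1):2}$ converges in law to the $k\times k$ corner of $U_s$. The limit is continuous and invertible. By Skorokhod's theorem we may take the convergence, and that of the inverses, to be uniform almost surely.

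For $1\le i\le j<N$, the first $k$ columns of $T_{j:i+1}$ are given by $C_{j:2}C_{i:2}^{-1}$. Also $T_1\to\iota$ in probability. The first $k$ columns of $T_N$ are independent of the other layers and distributed as those of $\Xi$.

Define $K^{{\rm net},k}_u=\frac pkR_i\Pi_kR_i^*$ for $u\in I_i$ with $i<N$. On $I_N$, keep the value $K_u=\pi^*\pi$. By bounded convergence, $(K^{{\rm net},k},R_0)$ converges in law to $(K^k,z)$, where $K^k$ is the $k$-th average in (5). The convergence holds jointly for any finite set of values of $k$.

By Lemma 4.2 and Fatou's lemma, for $k'>k$,

$$\mathbb E\int_0^1\|K_u^k-K_u^{k'}\|_F\,du\le2Cp(1+\tau^{-1/2})k^{-1/3}.$$

Hence the limit (5) exists, with the stated error.

We now have convergence in law for each $k$, convergence of these limits as $k\to\infty$, and a truncation error that vanishes uniformly along the sequence of networks. These three facts imply $\omega^{\rm net}\to\omega_\tau$ in law (Billingsley, 1999, Theorem 3.2). Since $\mathcal D_M$ is closed, Lemma B.1 and the portmanteau theorem give $\mathbb P(\omega_\tau\in\mathcal D_M)\ge1-2(p+r)/M$. In particular, $\omega_\tau$ is almost surely a datum.

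**Case 2: $\tau=0$.** Let $N\le n$, and allow constants to depend on $r$ and $p$. For $u\in I_i$ with $i<N$, split $K_u$ into a feature block $K^{ff}$, an output block $K^{oo}$ and a cross block $K^{fo}$. By (13),

$$\mathbb E\|K^{ff}\|_F\le\frac pN\sum_{j>i}\mathbb E\big\|T_{j-1:i+1}^TT_{j-1:i+1}/n\big\|_F\le C\sqrt{N/n}.$$

The block $K^{oo}=n^{-(N-i)}W_{N:i+1}W_{N:i+1}^T$ arises from $I_p$ by $N-i$ steps of (12). Therefore

$$\mathbb E\|K^{oo}-I_p\|_F^2=\mathbb E\operatorname{tr}\big[(K^{oo})^2\big]-p\le CN/n.$$

The cross block satisfies $\|K^{fo}\|_F^2\le\|K^{ff}\|_F\|K^{oo}\|_F$. Finally, for $j<N$, triangularity gives

$$\mathbb E\|T_{j:1}-\iota\|_F^2=2r-2\sum_{\nu\le r}\big(\mathbb E\chi_{n-\nu+1}/\sqrt n\big)^j\le CN/n,$$

and the same bound holds for $\mathbb E\|T_{N:1}-T_N\iota\|_F^2$.

So $\omega^{\rm net}$ is within expected distance $C(N/n)^{1/4}$ of a copy of $\omega_0$. This proves convergence for $\tau=0$, and the tail bound follows as before. Passing to the limit of Case 1, the laws of $\omega_\tau$ and $\omega_0$ are within bounded-Lipschitz distance $C\tau^{1/4}$ for $\tau<1$. □

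## C PROOFS OF THE TRAJECTORY THEOREMS

*Proof of Theorems 3.1(1) and 3.2.* By Lemma B.2 and Skorokhod's theorem, we may assume that $\omega^{\rm net}\to\omega_\tau$ almost surely. By Lemma 4.1, the network's predictor and kernel are those of (2) with datum $\omega^{\rm net}$.

Fix $M$ and apply Lemma 4.3 along those terms of the sequence that lie in $\mathcal D_M$. Each error in the two theorems, multiplied by $\mathbf 1\{\omega^{\rm net}\in\mathcal D_M\}$, tends to zero almost surely. So does the indicator that $\omega^{\rm net}\in\mathcal D_M$ is not convergent while $\omega_\tau$ is. Lemma B.1 lets us send $M\to\infty$. The bound on $\mathcal E_{DLN}$ follows from $L(F)-L(W_*)=O(\|F-W_*\|_F^2)$.

If $\eta_*<2/\beta$, then $\omega_0$ is always convergent, by Example 2.1 and the linear convergence of convex GD. The same argument, applied to $\omega_\tau\to\omega_0$, gives $\mathbb P(\mathcal C_\tau)\to1$. □

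*Proof of Theorem 3.1(2).* The sequence $X_j=\|V_{j:1}\|_F^2$ is a martingale with mean $r$, and $\|z\|_F^2=\frac1N\sum_{j=0}^{N-1}X_j+X_N$. For an absolute $c>0$ we have $\mathbb E\chi_n/\sqrt n\le e^{-c/n}$. Hence $\mathbb E\sqrt{X_j}\le re^{-cj/n}$ for $j<N$.

Fix $\varepsilon\in(0,1)$ and put $j_0=\lceil\varepsilon N\rceil$. Doob's inequality, conditionally on the first $j_0$ layers, gives

$$\mathbb P\Big(\max_{j\ge j_0}X_j>\varepsilon\Big)\le\mathbb E\min(1,X_{j_0}/\varepsilon)\le\mathbb E\sqrt{X_{j_0}/\varepsilon}\to0.$$

The terms with $j<j_0$ contribute at most $r(\varepsilon+1/N)$ in expectation. Thus $\|z\|_F\to0$ in probability.

On $\mathcal D_M$, while $\|\Delta\|\le1$, Lemma 2.1 bounds both $\|F\|_F$ and the length of a GD step by $C\|z\|_F$. Together with Lemma B.1, this proves the claim. □

## D NETWORKS WITH ONE INPUT AND ONE OUTPUT

Regard $F=n^{-(N-1)/2}W_{N:1}$ as a function of all the weights $W$. It is linear in each layer, so it is harmonic and satisfies $W\cdot\nabla F=NF$. Its kernel is

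$$P=\frac1N\sum_{j=1}^NP_j,\qquad P_j=\|\nabla_{W_j}F\|_F^2=n^{-(N-1)}\|W_{N:j+1}\|^2\|W_{j-1:1}\|^2 .$$

Under Gaussian weights, $P_j$ is a product of $N-1$ independent copies of $\chi_n^2/n$. Given all layers except $W_j$, we have $F\sim\mathcal N(0,P_j)$.

*Proof of Theorem 3.3.* Let $\mathsf X=\frac1N\nabla F\cdot\nabla$, so that $\mathsf XF=P$. Lemma 4.1, applied to the loss $-F$, shows that $\mathsf XP$ equals $\dot P$ for the datum $\omega^{\rm net}$. Gaussian integration by parts gives $\mathbb E\,\mathsf X\phi=\mathbb E\,F\phi$ for every polynomial $\phi$. Taking $\phi=F,\ F^3,\ FP$ gives

$$\mathbb EP=1,\qquad\mathbb EF^2P=\tfrac13\mathbb EF^4=(1+\tfrac2n)^{N-1},\qquad\mathbb EF\dot P=\mathbb EF^2P-\mathbb EP^2 .$$

For $i<j$, averaging first over $W_i$ and $W_j$ gives

$$\mathbb EP_iP_j=(1+\tfrac2n)^{i-1+N-j}\ \mathbb E\big(\|V_{j-1:i+1}\|_F^2/n\big)^2 .$$

The diagonal terms contribute $O(1/N)$ to $\mathbb EP^2$. By (13),

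$$\mathbb EP^2\to e^{2\tau}\int_0^1\!\!\int_0^1\Big(\frac13+\frac23e^{-3\tau|s-u|}\Big)ds\,du=e^{2\tau}\Big(1-\frac{2\psi}3\Big).$$

This limit is at least $\frac13e^{2\tau}+\frac23e^{-\tau}>1$.

For any datum, expanding the resolvent gives $\dot P=4\pi Y^2z$ with $Y_u=K_u\pi^*z_u^*$. So $F(0)$, $P(0)$ and $\dot P$ are continuous on each $\mathcal D_M$ and bounded by a polynomial in $|\omega|$. By Lemmas B.1 and B.2, they converge jointly in law, with uniformly integrable products. This proves the three formulas.

In particular, $\dot P^\tau\neq0$ and $P^\tau(0)\ne1$ each have positive probability. The variable $F^\tau(0)$ has a density, so $L'(F^\tau(0))\ne0$ almost surely. The last assertion follows from (6) and

$$F(1)=F(0)-\eta_*P(0)L'(F(0))+O(\eta_*^2).\qquad\square$$

*Proof of Theorem 3.4.* It suffices to prove the result with failure probability $7\delta$. All constants below depend only on $\tau,\delta,\alpha,\beta,|W_*|$.

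Use the coordinates $\theta=\sqrt N\,(W-W(0))$. Then $P=\|\nabla_\theta F\|^2$, and GD is

$$\theta_{t+1}=\theta_t+h_t\nabla_\theta F(\theta_t),\qquad h_t=-\eta_*L'(F(\theta_t)). \tag{14}$$

This is an Euler scheme for the curve $\gamma'(v)=\nabla_\theta F(\gamma(v))$ with $\gamma(0)=0$. Put $f(v)=F(\gamma(v))$, so that $f'=P\ge0$. By Cauchy–Schwarz,

$$\|\gamma(v)\|^2\le|v|\,|f(v)-f(0)|. \tag{15}$$

The curve therefore exists as long as $f$ is bounded. Let $b=|W_*|+1+\delta^{-1/2}$, so that $\mathbb P(|f(0)|\ge b)\le\delta$. Let $v_+\in[0,\infty]$ be the first nonnegative time at which $f\ge b$.

**Step 1: change of variables.** In the original weights, the curve is the flow of $\frac1N\nabla F$. This flow preserves Lebesgue measure because $F$ is harmonic. Along it, $\frac d{dv}\frac12\sum_j\|W_j\|_F^2=f(v)$. So, for every measurable function $\phi\ge0$ of the weights and every $v\ge0$,

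$$\mathbb E\Big[\mathbf 1_{v<v_+}\,\phi(\gamma(v))\,e^{-\int_0^vf}\Big]\le\mathbb E\,\phi. \tag{16}$$

The expectation on the right is under the Gaussian law. The functions $x\mapsto1/x$ and $x\mapsto e^{a/x}$ are convex for $a\ge0$. Hence

$$\mathbb E\,P^{-1}\le\Big(\frac n{n-2}\Big)^{N-1}\le e^{6\tau},\qquad\mathbb E\,e^{F^2/(4P)}\le\frac1N\sum_j\mathbb E\,e^{F^2/(4P_j)}=\sqrt2. \tag{17}$$

**Step 2: the predictor becomes positive.** Put $v_1=2be^{1+6\tau}/\delta$, and let

$$\mathcal A=\{f(0)>-b,\ v_1<v_+,\ f(v_1)\le1/v_1\}.$$

On $\mathcal A$ we have $\int_0^{v_1}P\,dv\le2b$, so $\int_0^{v_1}P^{-1}dv\ge v_1^2/(2b)$. We also have $\int_0^vf\le1$ for $v\le v_1$. Integrating (16) with $\phi=1/P$ gives

$$\mathbb P(\mathcal A)\,\frac{v_1^2}{2b}\le v_1e^{1+6\tau}.$$

Thus $\mathbb P(\mathcal A)\le\delta$.

**Step 3: the predictor reaches $b$.** Apply (16) with $\phi=e^{F^2/(4P)}$, and use $f\le b$ before $v_+$. This gives

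$$\mathbb E\int_0^{v_+}\exp\Big(\frac{f^2}{4P}-(b+1)v\Big)dv\le\sqrt2 .$$

With probability at least $1-\delta$, the integral is at most $2/\delta$. In that case the exponent is positive only on a set of measure at most $2/\delta$. Off that set, $P/f^2\ge1/(4(b+1)v)$.

Suppose also that $f(0)>-b$, that $\mathcal A$ fails, and that $v_+>v_1+2/\delta$. Since $(-1/f)'=P/f^2$,

$$v_1\ge\frac1{f(v_1)}\ge\int_{v_1}^{v_+}\frac P{f^2}\,dv\ge\frac1{4(b+1)}\log\frac{v_+}{v_1+2/\delta}.$$

Therefore $v_+\le\bar v:=(v_1+2/\delta)e^{4(b+1)v_1}$.

Replacing $W_N$ by $-W_N$ preserves the initial law, changes the sign of $F$, and reverses the curve. So, outside further events of total probability $2\delta$, the curve also reaches $-b$ within backward time $\bar v$.

**Step 4: uniform bounds along the curve.** By Lemma B.1 and (17), outside events of total probability $2\delta$, we have $|\omega^{\rm net}|\le4/\delta$ and $P(\gamma(0))\ge\delta e^{-6\tau}$. We have now excluded probability at most $7\delta$.

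By (15), the arc on which $|f|\le b$ lies in the ball of radius $\sqrt{2b\bar v}$. By Lemma 2.1 and (8), the first two $\theta$-derivatives of $F$ are bounded by a constant $C$ on the ball of radius $\sqrt{2b\bar v}+1$. Along the arc, $|P'|\le2CP$. Hence, on the arc,

$$P\ge4\lambda:=\delta e^{-6\tau-2C\bar v}.$$

**Step 5: gradient descent.** Assume $f(0)\le W_*$, since the other case is symmetric. Write $F_t=F(\theta_t)$ and $w_t=\sum_{s<t}h_s$. We claim that, if $\eta_0$ is small enough, then for all $t$,

$$f(0)\le F_t\le W_*,\qquad0\le w_t<v_+,\qquad\|\theta_t-\gamma(w_t)\|\le C'\eta_* .$$

Suppose this holds up to time $t$. Then $0\le h_s\le2b\beta\eta_*$ for $s\le t$. Since $f(w_t)\le b-1+O(\eta_*)$ and $f'\le C^2$ on the arc, we have $w_{t+1}<v_+$.

The errors $d_s=\|\theta_s-\gamma(w_s)\|$ satisfy $d_{s+1}\le(1+Ch_s)d_s+C^2h_s^2$. Therefore $d_{t+1}\le C'\eta_*$, with $C'=2b\beta C^2\bar ve^{C\bar v}$.

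For small $\eta_0$, the bound on $d_t$ gives $P(\theta_t)\ge2\lambda$. Taylor's formula then gives

$$\lambda h_t\le F_{t+1}-F_t\le2C^2h_t .$$

We also have $\alpha\eta_*(W_*-F_t)\le h_t\le\beta\eta_*(W_*-F_t)$. If $2C^2\beta\eta_0\le1$, it follows that

$$0\le W_*-F_{t+1}\le(1-\alpha\lambda\eta_*)(W_*-F_t).$$

This closes the induction. By convexity of $L$, it also gives $\mathcal E_{DLN}(t+1)\le(1-\alpha\lambda\eta_*)\,\mathcal E_{DLN}(t)$. The theorem follows with $c=\alpha\lambda$. □
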